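\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Zg}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\score}{\operatorname{sc}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Clustering piecewise stationary processes\\ below the change-point detection threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series made of stationary segments are to be clustered so that two of them are together exactly when their segments are drawn from the same set of distributions. Khaleghi and Ryabko introduced this problem and left finite-time guarantees open, even for i.i.d.\ segments. For i.i.d.\ segments we determine the minimax separation between clusters, up to constants, jointly in the sample length, the segment length, the time spent in each distribution, the number of samples and the error probability. When the distributions recur, this separation is polynomially smaller than the smallest change that can be located. Samples can therefore be clustered exactly although no method finds their change points appreciably better than chance. The rate is attained in polynomial time, without the number of clusters, and with up to linearly many change points. The algorithm and its guarantee extend to strongly mixing processes.
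\end{abstract}

\section{Introduction}
Many time series keep returning to a small repertoire of behaviours, such as the sleep stages of a patient or the operating modes of a machine. When such series are compared, the times of the switches are often accidental and the repertoire is what matters. Khaleghi and Ryabko~\cite{KR} turned this into a clustering problem. Each sample is a concatenation of stationary segments. Its \emph{bag} is the set of their distributions, which we call \emph{regimes}, and samples belong together when their bags are equal.

The algorithm of~\cite{KR} is asymptotically consistent for arbitrary ergodic regimes. It needs the number of clusters, and it needs each segment to occupy a known fraction of the sample, so the number of change points is bounded. Ergodicity gives no control at a finite sample size. That paper therefore ends by asking what can be guaranteed in finite time for mixing, or even i.i.d., segments, and whether the number of clusters can then be dispensed with. We answer these questions.

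The natural approach, taken in~\cite{KR}, is to estimate the change points and then compare the segments. With independent data, a change of size $\eps$ between segments of length $\Delta$ cannot be located if $\eps$ is much smaller than $\Delta^{-1/2}$; see~\cite{WYR,VFLR}. One might expect the same limit for clustering. It turns out that clustering can be far easier.

Suppose that there are $N$ piecewise i.i.d.\ samples of length at most $n$, with segments of length at least $\Delta$. Each sample has at most $r$ regimes and spends a total time of at least $L$ in each of them. Let $\eta$ be the permitted error probability and $T=\log(N/\eta)$. Our \emph{main result} is that the smallest separation between bags at which exact clustering is possible is, up to constants depending on $r$ and on the distance, the number $\eps_*$ given by
\begin{equation}\label{eq:rate}
\eps_*^2=\frac1\Delta\log\left(1+\Big(\frac{n\Delta T}{L^2}\Big)^{\frac1{2r-1}}\right)+\frac TL .
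\end{equation}
For segment lengths as in~\cite{KR}, that is $\Delta=L=\lambda n$, the right-hand side is of order $(\log(1/\lambda)+T)/(\lambda n)$. There is a transition at $L=\sqrt{n\Delta T}$, beyond which $\eps_*$ falls below $\Delta^{-1/2}$. If $L$ is proportional to $n$ and $\Delta T\le n$, then
\[
\eps_*\asymp \Delta^{-1/2}\,(\Delta T/n)^{1/(4r-2)} .
\]
This tends to zero polynomially even when $\Delta$ is a constant. For strongly mixing samples we prove a corresponding upper bound, and the regimes may then differ only in their dependence structure.

The algorithm never estimates a change point. It sums a statistic over sliding windows, and does so for two spacings of the points in the window. The contribution of windows that straddle a change is linear in the spacing, so it can be cancelled exactly. This gives unbiased estimates of local moments of the regimes. Dependence leaves a residue at each change, but the residue is a divided difference, and it is annihilated by the same polynomials that annihilate the regimes.

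Several ingredients come from earlier work. For the quadratic statistic of variance estimation, extrapolation in the lag is due to M\"uller and Stadtm\"uller~\cite{MS}, and its exact two-lag form on a circle to Hao, Niu and Xiao~\cite{HNX}. Our Lemma~\ref{lem:extrap} extends it to arbitrary statistics of a window of bits. The exponent $1/(4r-2)$ is that of finite mixture estimation, found by Heinrich and Kahn~\cite{HK}. We use polynomial interpolation and moment matching in the manner of Wu and Yang~\cite{WY}, annihilating polynomials as in Prony's method, and localized moments as in~\cite{HJW}. The logarithm in~\eqref{eq:rate} resembles that of sparse signal detection~\cite{CCT}. Mixtures of grouped observations are studied in~\cite{Bl,VS,WN}, where the groups are known and their labels are i.i.d. For two symmetric Gaussian regimes with Markov switching, the mean is estimated in~\cite{ZW} and the labels are recovered in~\cite{KN}. Here the boundaries are hidden and the order of the regimes is arbitrary. Finite-time clustering of mixing samples without change points is treated in~\cite{Ry,KRMP}.

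\section{Preliminaries}
Observations take values in a measurable space $\X$. Fix measurable sets $B_s\subseteq\X^{u_s}$ and weights $w_s>0$, $s\in\mathbb N$, with $\sum_s\sqrt{w_s}=1$; for example $w_s=4^{-s}$. We assume that $u_1=1$ and $\emptyset\ne B_1\ne\X$.

\begin{definition}[Distances \cite{Gray,KR}]
For stationary processes $\mu,\nu$ and finite sets $S,S'$ of such processes, let
\[
d(\mu,\nu):=\sum_s w_s|\mu(B_s)-\nu(B_s)|,\qquad
\delta(S,S'):=\max_{\mu\in S}\min_{\nu\in S'}d(\mu,\nu)+\max_{\nu\in S'}\min_{\mu\in S}d(\mu,\nu).
\]
We write $\omega(u):=\sum_{s:u_s>u}w_s$ for the weight of the events longer than $u$.
\end{definition}
The distributional distance of~\cite{KR} has this form, up to scaling, if its weights are chosen to decay fast enough; the default weights there decay too slowly. An i.i.d.\ process is determined by its marginal, so in the i.i.d.\ case we take $u_s=1$ for all $s$.

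A sequence $(Y_t)$ is \emph{$\alpha$-mixing}, for a given function $\alpha$, if
\[
|\Pr(A\cap A')-\Pr(A)\Pr(A')|\le\alpha(g)
\]
for all $t$, all $g\ge1$, all $A\in\sigma(Y_i:i\le t)$ and all $A'\in\sigma(Y_i:i\ge t+g)$.

We write $d_H$ for the Hausdorff distance between subsets of $[0,1]$, and $\Zg_\rho:=\rho\mathbb Z\cap[0,1]$. The divided difference $\Psi[p,p']$ is $(\Psi(p)-\Psi(p'))/(p-p')$, or $\Psi'(p)$ if $p=p'$. Recall that a divided difference of order $j$ of a smooth function $\Psi$ equals $\Psi^{(j)}/j!$ at some point in the convex hull of its nodes. For a polynomial $P$, the sum of the absolute values of its coefficients is $\|P\|_1$. This norm is submultiplicative.

\begin{proposition}[{\cite[Theorem~4.1]{Pin}}]\label{prop:pin}
Let $\xi_i$ be independent centred random vectors in a Euclidean space, with $\|\xi_i\|\le b$. There is an absolute constant $C$ such that, for every $T\ge2$,
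\[
\Big(\E\big\|\textstyle\sum_i\xi_i\big\|^T\Big)^{1/T}\le C\Big(\sqrt{T\textstyle\sum_i\E\|\xi_i\|^2}+Tb\Big).
\]
\end{proposition}

\section{Problem formulation}
\paragraph{Piecewise stationary samples.}
Fix integers $r\ge2$ and $\Delta\le L\le n$. A sample $Y_1,\dots,Y_{n'}$ with $n'\le n$ is of \emph{type} $(n,\Delta,L,r)$ if its index set is divided into non-random intervals, called segments, with the following properties.
\begin{itemize}
\item Each segment $I$ has length at least $\Delta$, and $(Y_t)_{t\in I}$ is distributed as the first $|I|$ coordinates of a stationary process $\mu_I$. Adjacent segments have different regimes $\mu_I$.
\item The bag $S=\{\mu_I\}$ has at most $r$ elements, and the segments of each regime in $S$ have total length at least $L$.
\end{itemize}
The sample is \emph{piecewise i.i.d.} if its regimes are i.i.d.\ processes and all the $Y_t$ are independent.

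\paragraph{Clustering problem.}
A \emph{data set} consists of $N\ge3$ samples of type $(n,\Delta,L,r)$, with bags $S_1,\dots,S_N$. The dependence between different samples is arbitrary. The ground-truth clustering puts $i$ and $j$ together if and only if $S_i=S_j$. The data set is \emph{$\eps$-separated} if $\delta(S_i,S_j)\ge\eps$ whenever $S_i\ne S_j$. Regimes within one bag may be arbitrarily close, and samples in one cluster may use their regimes in different orders and proportions.

An algorithm may be randomized. It knows the bounds $n,\Delta,L,r$ and a target error probability $\eta\le1/8$. It \emph{errs} if its output differs in any way from the ground truth.

\paragraph{The rate.}
For $T\ge2$ put $\Gamma=\Gamma(T):=n\Delta T/L^2$ and define $\eps_*(T)$ by~\eqref{eq:rate}. The letters $c,C$ denote positive constants that depend only on $r$ and $w_1$ and may change from line to line. The constants $c_1,C_1$ come from Lemmas~\ref{lem:score} and~\ref{lem:conc}, and $c_0\le1/12$ is then chosen small in terms of them. These three depend only on $r$.

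\section{Main Results}
We first solve an estimation problem for binary sequences, and then reduce clustering to it. Fix integers $1\le u\le h$. Here $u$ is the length of the longest event examined, and $h$ is a spacing at which observations are nearly independent. For piecewise i.i.d.\ data, $u=h=1$. Put
\[
k:=\Big\lfloor\frac{c_0\Delta}{(4r+2)h}\Big\rfloor,\qquad \ell:=(2r+1)k,\qquad W:=2h\ell .
\]
We assume that $\Delta\ge Ch$, so that $k\ge1$. Then $k\ge c\Delta/h$ and $u\le W\le c_0\Delta$.

\begin{definition}[Circular binary sample]\label{def:circ}
Let $n_0\le n$ be a multiple of $W$. Random bits $Z_t$, $t\in\mathbb Z/n_0\mathbb Z$, form a circular binary sample if the following hold.
\begin{enumerate}
\item The circle is divided into consecutive arcs $I_1,\dots,I_\kappa$ of length at least $\Delta/2$, indexed cyclically. Arc $I_i$ has a label $a(i)\in\A$, where $|\A|\le r$. The arcs with label $a$ have total length $n_a\ge L/2$.
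\item There are \emph{levels} $p_a\in[0,1]$, not necessarily distinct, such that $\pi_t:=\Pr(Z_t=1)$ equals $p_{a(i)}$ for all non-exceptional $t\in I_i$. The \emph{exceptional} positions are the last $u-1$ positions of each arc $I_i$ with $a(i)\ne a(i+1)$.
\item Within each residue class modulo $h$, the bits are independent.
\end{enumerate}
\end{definition}

For $g\in\{h,2h\}$, the \emph{window} $(t,g)$ consists of the positions $t,t+g,\dots,t+(\ell-1)g$. Divide it into $2r+1$ consecutive groups of $k$ positions, and let $M_1,\dots,M_{2r+1}$ be the averages of the bits in these groups. Given a scale $\rho>0$ and $z\in\Zg_\rho$, define a cutoff and a ramp by
\[
\varphi_z(x):=\min\Big\{1,\Big(4-\frac{|x-z|}\rho\Big)_+\Big\},\qquad
\psi_z(x):=\max\Big\{-1,\min\Big\{1,\frac{x-z}{4\rho}\Big\}\Big\}.
\]
Let $\bar\varphi_z(p)$ and $\bar\psi_z(p)$ be their expectations at an average of $k$ independent Bernoulli$(p)$ bits. For $0\le j\le 2r-1$ put
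\[
F_{z,j}(t,g):=\varphi_z(M_1)\varphi_z(M_2)\prod_{i=3}^{j+2}\psi_z(M_i),\qquad
\widehat m_{z,j}:=\sum_t\big(2F_{z,j}(t,h)-F_{z,j}(t,2h)\big).
\]
Let $\widehat\Lambda_z$ be the linear functional on polynomials of degree at most $2r-1$ with $\widehat\Lambda_z(y^j)=\widehat m_{z,j}$.

\begin{definition}[Score]
Let $\theta\in(0,1]$ and $x\in[0,1]$, and let $z=z(x):=\rho\lfloor x/\rho\rfloor$. Let $\Q_x$ be the set of monic polynomials of degree $r$ with all their roots in $\{\bar\psi_z(p):p\in[0,1],\ |p-x|\ge\theta\rho\}$. Define
\[
\widehat{\score}(x):=\min_{q\in\Q_x}\ \max_{0\le j<r}\big|\widehat\Lambda_z\big(y^jq(y)\big)\big|,\qquad \min\emptyset:=\infty .
\]
\end{definition}
A large score says that $r$ levels which all avoid the neighbourhood of $x$ cannot explain the data.

\begin{algorithm}[!ht]
\caption{Estimating the set of levels}\label{alg:levels}
\begin{algorithmic}[1]
\State {\bf INPUT}: a circular binary sample, a number $T\ge2$
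\If{$T\le L/\Delta$}
\State $\rho\gets\sqrt{(4+\log\max\{1,\Gamma\})/k}$
\State $\theta\gets\min\{1,\ \Gamma^{1/(4r-2)}+32(r+1)(u-1)/(\Delta\rho)\}$
\State $\sigma\gets\theta\rho/(r+1)$,\quad $\tau\gets c_1\theta^{2r-1}L/4$,\quad $\beta\gets7r\theta\rho$
\State $\widehat S\gets\{x\in\Zg_\sigma:\widehat{\score}(x)\ge\tau\}$
\Else
\State $\tau\gets L/(8W)$,\quad $\rho\gets\sqrt{(\log(32en/L)+T/\tau)/(2k)}$,\quad $\beta\gets3\rho$
\State $\widehat S\gets$ the set of $z\in\Zg_\rho$ such that $M_1,M_2\in[z-2\rho,z+2\rho]$ for at least $\tau$ of the windows $(t,h)$ with $W\mid t$
\EndIf
\State {\bf OUTPUT}: the set $\widehat S$ and the non-random radius $\beta$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[The levels can be estimated]\label{prop:levels}
With probability at least $1-(r+1)e^{-T}$, the output of Algorithm~\ref{alg:levels} satisfies $d_H(\widehat S,\{p_a:a\in\A\})\le\beta$. Moreover,
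\[
\beta\le C\big(\sqrt h\,\eps_*(T)+(u-1)/\Delta\big).
\]
\end{proposition}

Algorithm~\ref{alg:clust} turns general samples into binary ones by means of a random feature that is common to all samples.

\begin{algorithm}[!ht]
\caption{Clustering}\label{alg:clust}
\begin{algorithmic}[1]
\State {\bf INPUT}: $N$ samples, parameters $n,\Delta,L,r,\eta,u,h$
\State $K\gets\lceil\log_2(N^2/\eta)\rceil$,\quad $T'\gets\log(2(r+1)NK/\eta)$
\For{each of $K$ independent rounds}
\State draw independent uniform $\xi_s\in[0,1]$, and let $f(y_1,\dots,y_u):=\sum_{s:u_s\le u}\xi_s\sqrt{w_s}\,\mathbb I\{y_{1..u_s}\in B_s\}$
\For{each sample $Y_1,\dots,Y_{n'}$}
\State $n_0\gets W\lfloor(n'-u+1)/W\rfloor$
\State draw $Z_t\sim\text{Bernoulli}(f(Y_t,\dots,Y_{t+u-1}))$, $1\le t\le n_0$, independently given the data and $f$
\State compute $\widehat S$ and $\beta$ by Algorithm~\ref{alg:levels} with input $(Z,T')$
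\EndFor
\EndFor
\State join two samples if, in every round, their sets $\widehat S$ are within Hausdorff distance $2\beta$
\State {\bf OUTPUT}: the connected components
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax separation]\label{thm:main}
Let $u_s=1$ for all $s$, and let $T=\log(N/\eta)$. There is $C=C(r,w_1)$ such that the following hold whenever $C\le\Delta\le L\le n/C$.
\begin{enumerate}
\item[(i)] If $\eps\ge C\eps_*(T)$, then Algorithm~\ref{alg:clust} with $u=h=1$ errs with probability at most $\eta$ on every $\eps$-separated piecewise i.i.d.\ data set.
\item[(ii)] If $\eps\le\min\{\eps_*(T),1\}/C$, then every algorithm errs with probability greater than $\eta$ on some $\eps$-separated piecewise i.i.d.\ data set. This holds even if it is known that there are two clusters, that the samples are independent, two-valued and of length $n$, and that changes occur only at multiples of $\Delta$.
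\end{enumerate}
\end{theorem}

\begin{remark}[The change points remain hidden]
Give each block of length $\Delta$ the regime Bernoulli$(\frac12+b)$ or Bernoulli$(\frac12-b)$ by a fair coin, where $b\le1/4$. Let $P_+,P_-$ be the two laws of a block. The laws of two adjacent blocks without and with a change between them differ by $\frac12(P_+-P_-)^{\otimes2}$. Their total variation distance is therefore $\|P_+-P_-\|_{TV}^2$, which is at most $8\Delta b^2$ by Pinsker's inequality. Even if $b$ is known, a guess as to whether a given block boundary is a change point is right with probability at most $\frac12+4\Delta b^2$. Now let $L\asymp n$, $\Delta T/n\to0$ and $b=C\eps_*$. This probability tends to $\frac12$, and yet Theorem~\ref{thm:main} separates such samples from fair coin tosses.
\end{remark}

\begin{theorem}[Mixing samples]\label{thm:mix}
Let $1\le u\le h$, $\Delta\ge Ch$ and $T=\log(N/\eta)$. Suppose that each sample is $\alpha$-mixing and that the data set is $\eps$-separated, where
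\[
\eps\ge C\Big(\sqrt h\,\eps_*(T)+\frac{u-1}\Delta+\omega(u)\Big).
\]
Then Algorithm~\ref{alg:clust} errs with probability at most $\eta+CNnT\alpha(h-u+1)$. For fixed $r$ it uses $\mathcal O(T(Nn^{3/2}+N^2n^{1/2}))$ arithmetic operations, random draws and membership tests for the sets $B_s$.
\end{theorem}

If $\alpha$ and $\omega$ decay geometrically, then $u$ and $h$ can be taken of order $\log(nN/\eta)$. The proof of Theorem~\ref{thm:main}(ii) uses only the event $B_1$, so that lower bound applies here as well. The two bounds then agree up to logarithmic factors whenever $\eps_*\ge c/\Delta$, and in particular whenever $\Delta\ge n^{1/(2r)}$.

\begin{corollary}[Consistency with short segments]\label{cor}
Fix $r$ and $a>0$. For each $n$, consider a data set of at most $n$ samples, each $\alpha$-mixing with $\alpha(g)=e^{-ag}$. Suppose that these data sets are $\eps$-separated for a fixed unknown $\eps>0$. Assume either that $\Delta/\log^2n\to\infty$, or that $\Delta\ge C'\log n$ and $L\ge n^{1/2+a}$, where $C'=C'(r,w_1,a)$ is sufficiently large. Then Algorithm~\ref{alg:clust}, with suitable parameters, almost surely returns the ground truth for all large $n$.
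\end{corollary}

\section{Proofs}
We compute the expectations of the moments $\widehat m_{z,j}$, analyse the score when there is no noise, and then bound the noise. This gives Proposition~\ref{prop:levels} and the upper bounds. The lower bound comes last.

First note the following property of windows. We have $g\ge u$, and $(\ell-1)g+u\le W\le|I_i|$ for every arc. So a window meets at most two arcs and contains at most one exceptional position. If that position lies in $I_i$, then the earlier points of the window lie in $I_i$ and the later ones in $I_{i+1}$. Call a group \emph{pure} if it lies in the non-exceptional part of one arc. It follows that
\begin{equation}\label{eq:pure}
\text{in every window, at least one of the first two groups is pure.}
\end{equation}

Let $J_i:=\sum_{t\in I_i}(\pi_t-p_{a(i)})$. Then $|J_i|\le u-1$, and $J_i=0$ if $a(i)=a(i+1)$. For a polynomial $\Psi$ define
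\[
\Lambda(\Psi):=\sum_{a\in\A}n_a\Psi(p_a)+\sum_{i=1}^\kappa J_i\,\Psi[p_{a(i)},p_{a(i+1)}].
\]

\begin{lemma}[Extrapolation]\label{lem:extrap}
Let $F:\{0,1\}^\ell\to\mathbb R$ be arbitrary, and let $F(t,g)$ be its value on the bits of the window $(t,g)$. Let $\Psi(p)$ be its expectation under independent Bernoulli$(p)$ bits. Then
\[
\E\sum_t\big(2F(t,h)-F(t,2h)\big)=\Lambda(\Psi).
\]
\end{lemma}
\begin{proof}
The bits in a window are independent. Hence $\E F(t,g)=\Phi(\pi_t,\dots,\pi_{t+(\ell-1)g})$, where $\Phi$ is affine in each argument and $\Phi(p,\dots,p)=\Psi(p)$. Let $\Phi_{i,j}$ be the value of $\Phi$ when its first $j$ arguments are $p_{a(i)}$ and the others are $p_{a(i+1)}$.

Suppose first that $\pi_t=p_{a(i)}$ throughout each arc. For each $1\le j<\ell$, exactly $g$ windows have their first $j$ points in $I_i$ and the rest in $I_{i+1}$. The other windows starting in $I_i$ stay in $I_i$. So
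\begin{equation}\label{eq:affine}
\sum_t\E F(t,g)=\sum_an_a\Psi(p_a)+g\sum_i\sum_{j=1}^{\ell-1}\big(\Phi_{i,j}-\Psi(p_{a(i)})\big).
\end{equation}

Now restore the true value of $\pi_t$ at an exceptional position $t\in I_i$. For each $1\le j\le\ell$, this position is the $j$th point of exactly one window of step $g$, and that window has no other exceptional position. Its expectation changes by $(\pi_t-p_{a(i)})D_{i,j}$. Here $D_{i,j}$ is the slope of $\Phi$ in its $j$th argument when the earlier arguments are $p_{a(i)}$ and the later ones are $p_{a(i+1)}$. We have
\[
(p_{a(i)}-p_{a(i+1)})D_{i,j}=\Phi_{i,j}-\Phi_{i,j-1}.
\]
Summing over $j$ gives $\sum_jD_{i,j}=\Psi[p_{a(i)},p_{a(i+1)}]$ if the two levels differ. If they are equal, the same identity is the chain rule. The exceptional positions thus add $\sum_iJ_i\Psi[p_{a(i)},p_{a(i+1)}]$ to~\eqref{eq:affine}. The total is $\Lambda(\Psi)$ plus a fixed multiple of $g$, and this multiple cancels in the stated combination.
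\end{proof}

In particular, $\E\widehat\Lambda_z(P)=\Lambda\big(\bar\varphi_z^2\cdot P(\bar\psi_z)\big)$ for every polynomial $P$ of degree at most $2r-1$. Let $\score(x)$ be the score computed with $\E\widehat\Lambda_z$ in place of $\widehat\Lambda_z$.

The next three lemmas concern the first branch of Algorithm~\ref{alg:levels}. In that branch
\begin{equation}\label{eq:sigma}
k\rho^2\ge4\qquad\text{and}\qquad 32(u-1)/\Delta\le\sigma\le\rho/3 .
\end{equation}
The lower bound on $\sigma$ is immediate if $\theta<1$. If $\theta=1$, it follows from $\rho\ge2/k\ge(8r+4)h/(c_0\Delta)$.

\begin{lemma}\label{lem:bern}
On $[0,1]$, the function $\bar\psi_z$ is non-decreasing and $|\bar\varphi_z'|\le1/\rho$. If $|p-z|\le2\rho$, then $\bar\varphi_z(p)\ge1/2$ and $\bar\psi_z'(p)\ge1/(8\rho)$.
\end{lemma}
\begin{proof}
Let $M$ be the average of $k$ independent Bernoulli$(p)$ bits, and let $X$ be the sum of the first $k-1$ of them. For any function $\chi$,
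\[
\frac d{dp}\E\chi(M)=k\,\E\Big[\chi\Big(\frac{X+1}k\Big)-\chi\Big(\frac Xk\Big)\Big].
\]
This gives the first two claims. By Chebyshev's inequality, $|M-p|\le\rho$ with probability at least $1/2$. Suppose that this happens and that $|p-z|\le2\rho$. Then $\varphi_z(M)=1$. Since $1/k\le\rho$, both $X/k$ and $(X+1)/k$ lie in $[z-4\rho,z+4\rho]$, where $\psi_z$ has slope $1/(4\rho)$. The last two claims follow.
\end{proof}

\begin{lemma}[The score without noise]\label{lem:score}
There is $c_1=c_1(r)>0$ such that the following hold for every $x\in[0,1]$.
\begin{enumerate}
\item[(a)] If $|p_a-x|\ge\theta\rho$ for every label $a$, then $\score(x)=0$.
\item[(b)] If $|p_b-x|\le\sigma$ for a label $b$, then $\score(x)\ge c_1\theta^{2r-1}n_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=z(x)$ and $y_a:=\bar\psi_z(p_a)\in[-1,1]$.

(a) Choose $q\in\Q_x$ divisible by $\prod_a(y-y_a)$. The function $\Psi=\bar\varphi_z^2\bar\psi_z^jq(\bar\psi_z)$ vanishes at every level, and it vanishes doubly at any level shared by two labels. Thus $\Psi[p_a,p_{a'}]=0$ whenever $a\ne a'$, and $\Lambda(\Psi)=0$.

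(b) Fix any $q\in\Q_x$. The $r$ disjoint sets $\{p:i\sigma<|p-x|\le(i+1)\sigma\}$, $1\le i\le r$, do not contain $p_b$, so one of them contains no level. For that $i$ let
\[
\A_0:=\{a:|p_a-x|\le i\sigma\},\qquad Q(y):=q(y)\prod_{a\notin\A_0}(y-y_a).
\]
Then $b\in\A_0$, and $D:=\deg Q\le2r-|\A_0|$. Each root of $Q$ is $\bar\psi_z(p)$ for some $p$ with $|p-x|\ge(i+1)\sigma$. Also $(i+1)\sigma\le\rho$. By Lemma~\ref{lem:bern}, each root is therefore at distance at least $\gamma:=\sigma/(8\rho)=\theta/(8(r+1))$ from the convex hull of $\{y_a:a\in\A_0\}$. On that hull, for $j<|\A_0|$, the Leibniz rule gives
\[
\frac{|(1/Q)^{(j)}|}{j!}\le\binom{D+j-1}{j}\gamma^{-D-j}\le 4^r\gamma^{-(2r-1)} .
\]

Let $H$ be the Hermite interpolant of $1/Q$ at the nodes $y_a$, $a\in\A_0$, counted with multiplicity. It has degree less than $|\A_0|$. The coefficients of its Newton form are divided differences of $1/Q$, so they obey the bound just displayed. Hence $R:=H\prod_{a\notin\A_0}(y-y_a)$ satisfies
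\[
\deg R\le r-1,\qquad \|R\|_1\le 8^r\gamma^{-(2r-1)}.
\]
The polynomial $P:=qR=QH$ is divisible by $\prod_{a\notin\A_0}(y-y_a)$, and $P-1$ is divisible by $\prod_{a\in\A_0}(y-y_a)$.

Put $\Psi:=\bar\varphi_z^2P(\bar\psi_z)$. Then $\Psi(p_a)=0$ for $a\notin\A_0$, and $\Psi(p_a)=\bar\varphi_z^2(p_a)\in[1/4,1]$ for $a\in\A_0$. For labels $a\ne a'$ there are three cases.
\begin{itemize}
\item If neither is in $\A_0$, then $\Psi[p_a,p_{a'}]=0$, as in (a).
\item If both are in $\A_0$, the same argument applies to $\Psi-\bar\varphi_z^2$. So $|\Psi[p_a,p_{a'}]|=|\bar\varphi_z^2[p_a,p_{a'}]|\le2/\rho\le1/\sigma$.
\item If exactly one is in $\A_0$, then $|p_a-p_{a'}|\ge\sigma$, so again $|\Psi[p_a,p_{a'}]|\le1/\sigma$.
\end{itemize}
Let $n_*:=\sum_{a\in\A_0}n_a$. At most $2n_*/\Delta$ arcs have a label in $\A_0$, and each has two ends. By~\eqref{eq:sigma},
\[
\Lambda(\Psi)\ge\frac{n_*}4-\frac{4n_*}\Delta\cdot\frac{u-1}\sigma\ge\frac{n_*}8\ge\frac{n_b}8 .
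\]
On the other hand, $\Lambda(\Psi)=\E\widehat\Lambda_z(qR)\le\|R\|_1\max_{j<r}|\E\widehat\Lambda_z(y^jq)|$. Since $q$ was arbitrary, (b) follows.
\end{proof}

\begin{lemma}[Noise]\label{lem:conc}
There is $C_1=C_1(r)$ with the following property. Let $\Zg'\subseteq\Zg_\rho$ be non-random, and suppose that
\[
\sum_t\Pr\big(F_{z,0}(t,g)\ne0\text{ for some }z\in\Zg'\big)\le V\qquad\text{for }g=h,2h .
\]
Then, with probability at least $1-e^{-T}$, every $x$ with $z(x)\in\Zg'$ and $\Q_x\ne\emptyset$ satisfies
\[
|\widehat{\score}(x)-\score(x)|\le C_1\big(\sqrt{TWV}+TW\big).
\]
\end{lemma}
\begin{proof}
Fix $g$, and consider the vectors $X_t:=(F_{z,j}(t,g):z\in\Zg',\ 0\le j<2r)$. At most eight grid points $z$ have $\varphi_z(M_1)\ne0$, so $\|X_t\|\le4\sqrt r$. Also $X_t=0$ unless $F_{z,0}(t,g)\ne0$ for some $z\in\Zg'$. Hence $\sum_t\E\|X_t\|^2\le16rV$.

Windows whose starting points agree modulo $W$ are disjoint and lie in one residue class modulo $h$. Their vectors are therefore independent. Apply Proposition~\ref{prop:pin} to each of these $W$ families, and add the bounds using the Minkowski and Cauchy--Schwarz inequalities. This gives
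\[
\Big(\E\big\|\textstyle\sum_t(X_t-\E X_t)\big\|^T\Big)^{1/T}\le C\sqrt r\,\big(\sqrt{TWV}+TW\big)
\]
with an absolute constant $C$. By Markov's inequality, $\max_{z\in\Zg',j}|\widehat m_{z,j}-\E\widehat m_{z,j}|$ is at most $3e$ times this bound with probability at least $1-e^{-T}$. Finally, $\|y^jq\|_1\le2^r$ for all $q\in\Q_x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
There are three cases. In the first two, $TW\le c_0T\Delta\le c_0L$. A point with $\Q_x=\emptyset$ has $\widehat{\score}(x)=\score(x)=\infty$, so it needs no noise bound.

\emph{Case 1: $T\le L/\Delta$ and $\Gamma\le1$.} Apply Lemma~\ref{lem:conc} with $\Zg'=\Zg_\rho$ and $V=n$. Since $TW\le\sqrt{TWn}\le\sqrt{c_0\Gamma}\,L$ and $\sqrt\Gamma\le\theta^{2r-1}$, every score is in error by less than $\tau$ if $c_0$ is small. By Lemma~\ref{lem:score}(a), every point of $\widehat S$ is within $\theta\rho$ of a level. Every level is within $\sigma$ of some $x\in\Zg_\sigma$. This point has $\score(x)\ge2\tau$ by Lemma~\ref{lem:score}(b), so it belongs to $\widehat S$. For the radius, note that
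\[
\theta\rho\le 2k^{-1/2}\,\Gamma^{1/(4r-2)}+32(r+1)(u-1)/\Delta,
\]
and that $y\le2\log(1+y)$ on $[0,1]$.

\emph{Case 2: $T\le L/\Delta$ and $\Gamma>1$.} Now $\theta=1$. By Hoeffding's inequality, the average of a pure group deviates from its level by more than $\rho$ with probability at most $2e^{-2k\rho^2}\le1/\Gamma$.

Let $\Zg'$ consist of the grid points at distance at least $5\rho$ from every level. By~\eqref{eq:pure}, a window can have $F_{z,0}\ne0$ for some $z\in\Zg'$ only if such a deviation occurs. So Lemma~\ref{lem:conc} applies with $V=n/\Gamma=L^2/(\Delta T)$. The error is at most $C_1(\sqrt{c_0}+c_0)L$, which is less than $\tau$ if $c_0$ is small. By Lemma~\ref{lem:score}(a), no point at distance at least $6\rho$ from every level belongs to $\widehat S$.

Conversely, start from any label $a$. As long as some label with a strictly larger total length has its level within $7\rho$ of the current one, move to that label. This ends at a label $b$ with $|p_b-p_a|\le7(r-1)\rho$. Choose $x\in\Zg_\sigma$ within $\sigma$ of $p_b$, and let $z=z(x)$, so that $|z-p_b|\le2\rho$. By the choice of $b$, the arcs whose levels are within $5\rho$ of $z$ have total length at most $rn_b$. At most $2rn_b$ windows of each step meet these arcs. Every other window has $F_{z,0}\ne0$ with probability at most $1/\Gamma$.

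Apply Lemma~\ref{lem:conc} with $\Zg'=\{z\}$ and $V=2rn_b+L^2/(\Delta T)$. As $L\le2n_b$, the error is at most $C_1(\sqrt{c_0(4r+4)}+2c_0)n_b$, which is at most $c_1n_b/2$ if $c_0$ is small. Lemma~\ref{lem:score}(b) gives $\widehat{\score}(x)\ge c_1n_b/2\ge\tau$. So $\widehat S$ has a point within $7r\rho$ of $p_a$.

We have used Lemma~\ref{lem:conc} at most $r+1$ times. The bound on $\beta$ follows from
\begin{equation}\label{eq:log}
4+\log\Gamma\le C\log\big(1+\Gamma^{1/(2r-1)}\big)\qquad(\Gamma\ge1).
\end{equation}

\emph{Case 3: $T>L/\Delta$.} The windows $(t,h)$ with $W\mid t$ are independent. Call such a window bad if a pure group among its first two deviates from its level by more than $\rho$. The expected number $\bar b$ of bad windows is at most $4e^{-2k\rho^2}n/W$. By the Chernoff bound, there are $\tau$ or more of them with probability at most $(e\bar b/\tau)^\tau\le e^{-T}$. Suppose that there are fewer than $\tau$.

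If $z$ is more than $3\rho$ from every level, then every window counted for $z$ is bad, by~\eqref{eq:pure}. So $z\notin\widehat S$. The non-exceptional part of an arc $I$ contains at least $|I|/W-3\ge|I|/(2W)$ of the windows, since $|I|\ge6W$. Each label $a$ thus has at least $L/(4W)=2\tau$ such windows. Those that are not bad are counted for $z(p_a)$, so $z(p_a)\in\widehat S$. Finally, $\Gamma>n/L$ in this case, and~\eqref{eq:log} gives $\rho^2\le Ch\,\eps_*(T)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix} and Theorem~\ref{thm:main}(i)]
Fix a round and a sample, and condition on $f$. Truncation to $n_0$ removes fewer than $W+u\le\Delta/2$ positions. So the bits $Z_t$ satisfy the first two conditions of Definition~\ref{def:circ}, with the regimes as labels and with levels $p_\mu=\int f\,d\mu$. Note that $\pi_t$ is constant on the last arc, because $n_0\le n'-u+1$.

For the third condition, let $t_1<t_2<\dots$ be a residue class modulo $h$, and let $A\in\sigma(Z_{t_1},\dots,Z_{t_{j-1}})$. Then
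\[
\operatorname{Cov}(\mathbb I_A,Z_{t_j})=\operatorname{Cov}\big(\Pr(A\mid Y),\,f(Y_{t_j},\dots,Y_{t_j+u-1})\big).
\]
The two variables on the right take values in $[0,1]$ and depend on parts of $Y$ that are $h-u+1$ apart. Integrating over their level sets bounds the covariance in absolute value by $\alpha(h-u+1)$. Therefore
\[
\E\big|\Pr(Z_{t_j}=1\mid Z_{t_1},\dots,Z_{t_{j-1}})-\pi_{t_j}\big|\le2\alpha(h-u+1).
\]
The total variation distance between the law of the class and the product of its marginals is at most the sum of these quantities over $j$. Take a maximal coupling for each class. We obtain a circular binary sample that equals $Z$ except with probability at most $2n\alpha(h-u+1)$.

By Proposition~\ref{prop:levels}, all $NK$ sets $\widehat S$ are within $\beta$ of the true sets of levels, except with probability at most $\eta/2+2NKn\alpha(h-u+1)$. On this event, samples with equal bags are joined.

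Consider two different bags. One of them contains a regime $\mu$ with $d(\mu,\nu)\ge\eps/2$ for every $\nu$ in the other. Since $\sum_s\sqrt{w_s}=1$,
\[
\max_{s:u_s\le u}\sqrt{w_s}\,|\mu(B_s)-\nu(B_s)|\ge\eps/2-\omega(u).
\]
We have $K,T'\le CT$, and hence $\eps_*(T')\le C\eps_*(T)$. The assumption on $\eps$ therefore makes the right-hand side at least $16r\beta$. Condition on all the $\xi_s$ except one that attains the maximum. Then $p_\mu-p_\nu$ is uniform on an interval of length at least $16r\beta$, so $\Pr(|p_\mu-p_\nu|\le4\beta)\le1/(2r)$.

Thus, in each round, the two sets of levels are more than $4\beta$ apart with probability at least $1/2$. Except with probability $\binom N22^{-K}\le\eta/2$, this happens in some round for every pair of samples with different bags. Such pairs are then not joined. This proves the error bound. Theorem~\ref{thm:main}(i) is the case $u=h=1$, in which $\alpha(1)=\omega(1)=0$.

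It remains to count operations. To draw $Z_t$, choose $s$ with probability $\sqrt{w_s}$. If $u_s\le u$ and $B_s$ occurs at $t$, set $Z_t=1$ with probability $\xi_s$; in all other cases set $Z_t=0$. Sliding sums give all moments and counts in $\mathcal O(n)$ operations. The grids have $\mathcal O(\sqrt n)$ points, since $\rho\ge\Delta^{-1/2}$ and $\theta\ge(\Delta/n)^{1/2}$. For each $x$, the permitted roots form at most two intervals, whose endpoints take $\mathcal O(k)$ operations to compute. By the Tarski--Seidenberg theorem, the condition $\widehat{\score}(x)\ge\tau$ is a Boolean combination, depending only on $r$, of polynomial inequalities in these endpoints, the moments and $\tau$. Each sample thus costs $\mathcal O(n^{3/2})$ per round, and each comparison of two sets costs $\mathcal O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\eta=n^{-2}$, $u=\lceil\sqrt{\log n}\rceil$ and $h=u+\lceil5a^{-1}\log n\rceil$. The error bounds of Theorem~\ref{thm:mix} are then summable. In the first case, $h\eps_*^2=\mathcal O(\Delta^{-1}\log^2n)\to0$. In the second, run the algorithm with the smaller bound $\Delta=\lceil Ch\rceil$. Then $\Gamma\to0$ and $hT/L\to0$, so again $h\eps_*^2\to0$. In both cases $u/\Delta+\omega(u)\to0$. The Borel--Cantelli lemma completes the proof.
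\end{proof}

For the lower bound we draw the order of the regimes at random. The next lemma allows this draw to violate the constraints with small probability.

\begin{lemma}\label{lem:fano}
Let $3\le T_0\le T=\log(N/\eta)$, and let $S\ne S'$ be two bags. Let $P$ be a mixture of laws of piecewise i.i.d.\ samples, in which those of type $(n,\Delta,L,r)$ with bag $S$ have weight at least $1-e^{-T_0}/4$. Let $P'$ be such a mixture for $S'$. If
\[
\KL(P\|P')+\KL(P'\|P)<T_0/4,
\]
then every algorithm errs with probability greater than $\eta$ on some data set of independent samples, taken from these mixtures, with the two bags $S$ and $S'$.
\end{lemma}
\begin{proof}
Suppose not. Let $\tilde P,\tilde P'$ be the mixtures conditioned on their valid components. Under $\tilde H_i$, let the samples be independent, with law $\tilde P'$ for sample $i$ and $\tilde P$ for the others. Let $E_i$ be the event that the output consists of $\{i\}$ and its complement. These events are disjoint because $N\ge3$, and $\tilde H_i(E_i)\ge1-\eta$. So some $i\ne1$ has $\tilde H_1(E_i)\le\eta/(N-1)\le\frac32e^{-T_0}$.

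Obtain $H_1,H_i$ from $\tilde H_1,\tilde H_i$ by removing the conditioning in samples $1$ and $i$. This changes probabilities by at most $e^{-T_0}/2$. Hence $H_1(E_i)\le2e^{-T_0}$ and $H_i(E_i)\ge3/4$. By the data processing inequality,
\[
\KL(P\|P')+\KL(P'\|P)=\KL(H_i\|H_1)\ge\tfrac34(T_0-\log2)-\log2\ge T_0/4 ,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Identify a point of $B_1$ with $1$ and a point outside $B_1$ with $0$. The Bernoulli processes $\mu_p$ then satisfy $d(\mu_p,\mu_{p'})\ge w_1|p-p'|$. Note that $T\ge\log24>3$. We give two constructions.

\emph{First construction.} Let $P$ be the law of $n$ fair bits. Under $P'$, let the first $L$ bits have parameter $\frac12+b$ instead, where $b^2=\min\{1/16,\,T/(40L)\}$. The sum of the two divergences is less than $10Lb^2\le T/4$. Lemma~\ref{lem:fano}, with $T_0=T$, rules out separation $w_1b$.

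\emph{Second construction.} Let $T_0:=\min\{T,3L/\Delta\}\ge3$. Let $\zeta:=AL/n$, where $A=A(r)$ is a large constant. The assumption $L\le n/C$ ensures that $\zeta\le1$. Define nodes and weights by
\[
y_0=0,\quad y_1=\zeta,\quad y_i=i\ \ (2\le i\le2r-1),\qquad a_i:=\prod_{j\ne i}|y_i-y_j|^{-1}.
\]
The divided difference of a function $\chi$ at all $2r$ nodes is $\sum_i(-1)^{i+1}a_i\chi(y_i)$. Taking $\chi=1$ shows that the even and the odd weights have the same sum $\Omega$. All distances between nodes other than $y_1-y_0$ lie in $[1,2r]$. Therefore
\begin{equation}\label{eq:weights}
\Omega\ge c/\zeta,\qquad a_0/\Omega,\ a_1/\Omega\ge c,\qquad a_i/\Omega\ge c\zeta\ \text{ for all }i,
\end{equation}
where $c$ depends only on $r$.

For $0<b\le1/(8r)$, let $G$ put mass $a_i/\Omega$ at $\frac12+by_i$ for each even $i$. Let $G'$ do the same for odd $i$. Their supports define bags $S,S'$ with $r$ regimes each. The largest node shows that $\delta(S,S')\ge w_1b$.

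Divide $1,\dots,n$ into $\lfloor n/\Delta\rfloor$ blocks of length $\Delta$, adding the remainder to the last block. Let $P$ be the law obtained by giving each block an independent parameter drawn from $G$. Define $P'$ from $G'$ in the same way. The sample is valid if every atom is drawn at least $L/\Delta$ times. By~\eqref{eq:weights}, each atom is drawn at least $cAL/(2\Delta)$ times in expectation. For $A$ large, the Chernoff bound shows that the sample is invalid with probability at most
\[
r\exp\big(-cAL/(16\Delta)\big)\le e^{-3L/\Delta}/4\le e^{-T_0}/4 .
\]

Consider a block, of length $\Delta'\le2\Delta$. Let $P_p$ be its law with parameter $p$, and let $P_G,P_{G'}$ be the two mixtures. For $p_0\in(0,1)$,
\[
\sum_{x\in\{0,1\}^{\Delta'}}\frac{P_p(x)P_{p'}(x)}{P_{p_0}(x)}=\Big(1+\frac{(p-p_0)(p'-p_0)}{p_0(1-p_0)}\Big)^{\Delta'} .
\]
Integrating against $G-G'$ in both $p$ and $p'$ gives
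\begin{equation}\label{eq:chi}
\sum_x\frac{(P_G(x)-P_{G'}(x))^2}{P_{p_0}(x)}=\sum_j\binom{\Delta'}j\frac{\big(\int(p-p_0)^j\,d(G-G')\big)^2}{(p_0(1-p_0))^j}.
\end{equation}
Take $p_0=\frac12+by_*$ with $y_*\in\{y_0,y_1\}$, so that $p_0(1-p_0)\ge3/16$. Up to sign, the integral in~\eqref{eq:chi} is $b^j/\Omega$ times the divided difference of $(y-y_*)^j$. It vanishes for $j<2r-1$. For the other $j$, its absolute value is at most
\[
\Omega^{-1}b^j\binom j{2r-1}(2r)^{j-2r+1}\le\Omega^{-1}(4rb)^j .
\]
With $v:=200r^2\Delta b^2$, the sum~\eqref{eq:chi} is therefore at most
\[
\Omega^{-2}\sum_{j\ge2r-1}\frac{v^j}{j!}\le\Omega^{-2}v^{2r-1}e^v\le\Omega^{-2}(e^{2v}-1)^{2r-1}.
\]
By~\eqref{eq:weights}, $P_G\ge cP_{p_0}$ for $y_*=y_0$, and $P_{G'}\ge cP_{p_0}$ for $y_*=y_1$. Bound each Kullback--Leibler divergence by the $\chi^2$ divergence and sum over the blocks. This gives
\[
\KL(P\|P')+\KL(P'\|P)\le C\frac n\Delta\zeta^2(e^{2v}-1)^{2r-1}=\frac{CA^2T_0}{\Gamma(T_0)}(e^{2v}-1)^{2r-1}.
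\]
The right-hand side is less than $T_0/4$ if $2v\le\log(1+c\,\Gamma(T_0)^{1/(2r-1)})$ with $c$ small. Since $\log(1+cy)\ge c\log(1+y)$ for $c\le1$, Lemma~\ref{lem:fano} rules out separation $w_1b$ with
\[
b^2=c\min\Big\{1,\ \frac1\Delta\log\big(1+\Gamma(T_0)^{1/(2r-1)}\big)\Big\}.
\]

It remains to combine the two constructions. We have $\Gamma(T)=\Gamma(T_0)T/T_0$ and $0\le\log(T/T_0)\le T\Delta/L$. Hence
\[
\eps_*(T)^2\le\frac1\Delta\log\big(1+\Gamma(T_0)^{1/(2r-1)}\big)+\frac{2T}L .
\]
So one of the constructions has $b\ge c\min\{\eps_*(T),1\}$, and the theorem follows.
\end{proof}

\section{Conclusion}
We have determined the separation needed to cluster piecewise i.i.d.\ samples by their bags, and have given a finite-time guarantee for mixing samples. Neither result needs the number of clusters. The bag of a sample can be learned to a much finer resolution than its segmentation.

\paragraph{Necessity of the conditions.}
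The segments must be longer than some constant depending on $r$. If all blocks have length at most $2r-2$, then~\eqref{eq:chi} vanishes, and even a constant separation does not suffice. This is the classical non-identifiability of binomial mixtures~\cite{Bl}. Recurrence is necessary for passing below the scale $\Delta^{-1/2}$: by Theorem~\ref{thm:main}, separations of order $o(\Delta^{-1/2})$ can be handled if and only if $L/\sqrt{n\Delta T}\to\infty$. Confining the changes to a known grid, on the other hand, improves the rate by at most a constant factor.

\paragraph{Open questions.}
We have not tracked how the constants depend on $r$, and the algorithm takes the bounds $r,\Delta,L$ as input. For dependent data there is a gap between Theorem~\ref{thm:mix} and the lower bound. With geometric mixing, the factor $\sqrt h$ is logarithmic. The term $(u-1)/\Delta$ is absent when only one-dimensional marginals are compared, and we do not know whether it is necessary otherwise.

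\end{document}
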